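# Crowdsourced Density Estimation with the Optimal Number of Relative Distance Judgements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many relative distance judgements are needed to estimate a $\beta$-smooth density in dimension $d\ge2$. Judgements are spent once to construct the estimator, and again whenever it is evaluated at a new item. We determine the optimal construction cost, up to a constant factor, as a function of the error, the number of rounds of interaction, and the evaluation cost. With logarithmic evaluation cost, $N$ judgements in $r$ rounds give error of order $N^{-\beta/(2\beta+d+1/r)}$. Unrestricted interaction gives $(\log N/N)^{\beta/(2\beta+d)}$. Neither rate can be improved, and in particular the logarithm is necessary.

## Introduction

People can compare similarities far more reliably than they can put numbers on them. Many crowdsourcing systems therefore see their data only through human intelligence tasks (HITs) that ask which of two distances is shorter.

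Density estimation is a basic problem in this setting. Suppose a museum wants to know how unusual each newly donated shell is. It can pay workers to organise its collection in advance, and pay again when a shell arrives. It must also wait whenever one batch of HITs depends on the answers to another. We ask how these three costs limit the accuracy.

The closest earlier work is by Ukkonen, Derakhshan, and Heikinheimo (2015), who introduced the estimators TDE1 and TDE2. Their main result (Proposition 3) concerns the probability that a random pair of items is short and covers $x$. Its square root, suitably normalised, tends to $p(x)$ as the length threshold tends to zero. This limit comes with no rate. Both estimators spend one HIT per training item on every evaluation, and TDE2 is constructed with HITs that depend on each other. The authors list error bounds, cheaper evaluation, and the removal of these dependencies as open problems.

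Density can also be recovered from unweighted nearest neighbour graphs (von Luxburg and Alamgir 2013; Hashimoto, Sun, and Jaakkola 2015), or from an ordinal embedding. Such embeddings are consistent (Kleindessner and von Luxburg 2014), with error at most of the order of the sample spacing (Arias-Castro 2017). There are also guarantees for answers that follow a known noise model (Jain, Jamieson, and Nowak 2016; Ghosh, Chen, and Yue 2019). These results do not determine the number of HITs that density estimation requires.

Optimal rates are known under limited communication (Barnes, Han, and Özgür 2019; Acharya et al. 2021; Liu 2021). There each message is computed from one party's coordinates, whereas a HIT involves several items and no coordinates are available. Counting rounds of comparisons goes back to Valiant (1975), and trading preprocessing against search comparisons to Borodin et al. (1981).

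### Our contributions

1. We give an estimator, TDE3, that attains error $\varepsilon$ with $O(\log(1/\varepsilon))$ HITs per evaluation. At this accuracy TDE1 and TDE2, as proposed, need $\Omega(\varepsilon^{-2-d/\beta})$. TDE3 can be constructed from a single batch of HITs, and the density need not be bounded away from zero.
2. We show how its construction cost falls when more rounds, or more expensive evaluations, are allowed.
3. We prove matching lower bounds for all methods, including those based on embeddings. To our knowledge these are the first tight bounds on the number of distance comparisons needed for density estimation.

### High-level overview of the proposed method

A kernel estimator with bandwidth $h$ must know roughly where its $n$ items are. We calibrate a small pool of reference pairs, and locate other items by asking which end of a pair is closer. In $r$ rounds, precision $h$ costs about $r(h^{-1/r}-1)$ HITs per item. Errors of size $h$ would bias the estimate, so we correct it with ever smaller samples that are located ever more precisely.

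The lower bound says that this work is unavoidable. A HIT reveals something about the density below scale $h$ only when the two distances are nearly tied. Bringing an item into a near tie turns out to be as expensive as locating it.

## The cost of density estimation with relative distances

### Preliminary definitions

Fix $d\ge2$, $\beta>0$, and a sufficiently large constant $L\ge L_0(d,\beta)$. Let $\mathcal P$ be the class of densities on $\mathbb R^d$ that vanish outside the unit ball and have $\beta$-Hölder norm at most $L$. That is, the derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $L$, and those of the top order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

A method draws a data set $\mathcal D$, of a size it chooses, iid. from $p\in\mathcal P$. It learns about the items only from correct answers to the HIT

*"Is $|x-y|$ smaller than $|x'-y'|$?"*

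The two pairs may share an item. The outlier task of TDE2 is determined by three such HITs, so our lower bounds cover it as well.

The *construction* asks at most $N$ HITs in expectation, in at most $r$ rounds. The HITs of a round depend only on answers from earlier rounds, and $r=\infty$ means no restriction. An *evaluation* starts from the result of the construction, receives a new item $x$, asks HITs about $\mathcal D\cup\{x\}$ sequentially, and returns $\hat p(x)$. For $x\sim p$ it asks at most $q$ HITs in expectation. All random bits are drawn in advance.

Relative distances carry no unit, so we can only estimate $p$ up to a factor. We use the mean absolute error

$$\operatorname{err}(p)=\mathrm E\,\inf_{\lambda>0}\int|\lambda\hat p(x)-p(x)|\,p(x)\,dx .$$

Let $N^*(\varepsilon,r,q)$ be the infimum of $N$ over methods that respect these budgets and have $\operatorname{err}(p)\le\varepsilon$ for every $p\in\mathcal P$.

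Constants $c,C>0$ depend only on $d,\beta,L$ and may change between lines. Asymptotic notation refers to $\varepsilon\to0$, uniformly in $p$ and $r$. *With high probability* means that the failure probability is $O(\varepsilon^a)$ for every fixed $a$.

Put

$$h=\varepsilon^{1/\beta},\qquad n=\varepsilon^{-2}h^{-d},\qquad \Lambda_r(M)=r(M^{1/r}-1),\qquad\Lambda_\infty(M)=\log M .$$

Here $h$ and $n$ are the usual bandwidth and sample size when coordinates are known (Tsybakov 2009). The function $\Lambda_r$ is increasing and concave, vanishes at 1, and satisfies $\Lambda_r(M)\ge\log M$. Hence

$$\Lambda_r(M')\le 2(M'/M)\,\Lambda_r(M)\qquad\text{for }2\le M\le M'. \tag{1}$$

### Main result

**Theorem 1.** *There are constants $c,C,\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$ and $r\in\{1,2,\dots,\infty\}$.*

*(a) If $q\le c\log(1/\varepsilon)$, no method attains error $\varepsilon$.*

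*(b) If $C\log(1/\varepsilon)\le q\le cn$, then*

$$c\,n\,\Lambda_r(M)\le N^*(\varepsilon,r,q)\le C\,n\,\Lambda_r(M),\qquad M=\min\{1/h,\ (n/q)^{1/d}\}.$$

*(c) If $q\ge Cn$, then $N^*(\varepsilon,r,q)=0$.*

When $q\le\varepsilon^{-2}$ we have $M=1/h$. This gives the rates in the abstract.

**Corollary 1.** *Let $C\log(1/\varepsilon)\le q\le\varepsilon^{-2}$. The optimal construction cost is of order $\varepsilon^{-(2\beta+d+1/r)/\beta}$ for each fixed $r$, and of order $\varepsilon^{-(2\beta+d)/\beta}\log(1/\varepsilon)$ for $r\ge\log(1/\varepsilon)$.*

The next section proves the upper bounds, and the one after it proves the lower bounds.

## TDE3: A multilevel triplet density estimator

By (1), it suffices to attain error $C\varepsilon$. We round $\varepsilon$ and $h$ down to powers of two and put $\eta=h\varepsilon$.

### Reference pairs and some simple results

A *frame* is a coordinate system obtained from the original one by a similarity transformation. In a frame, $x$ denotes the transformed position and $p$ the transformed density. The frame is *regular* if its scale factor lies in $[c,C]$ and $p\ge c$ on the ball $B(0,20)$. Then $p$ has Hölder norm at most $C$ and vanishes outside $B(0,R)$, for a known constant $R\ge20$. Passing to a regular frame changes the error by at most a constant factor.

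Asking whether $x$ is closer to $u$ or to $v$ reveals the sign $\sigma_{uv}(x)\in\{\pm1\}$ of the affine function

$$f_{uv}(x)=|x-u|^2-|x-v|^2 .$$

A set of items is *calibrated to precision $\delta$* if some of its items $u$ have known labels $\hat u$ with $|\hat u-u|\le\delta$, all its items in $B(0,3)$ are labelled, and all labelled items lie in $B(0,5)$. A pair is *usable* if both ends are labelled and $|\hat u-\hat v|\ge1/2$.

For a usable pair, $|f_{\hat u\hat v}-f_{uv}|\le C_1\delta$ on $B(0,R)$, where $C_1=4(R+6)$. The answers for a list $Q$ of pairs therefore confine $x$ to the known convex set

$$Z(x,Q)=\{y\in B(0,R):\ \sigma_{uv}(x)f_{\hat u\hat v}(y)\ge-C_1\delta\text{ for all usable }(u,v)\in Q\}.$$

This set is small if $Q$ is varied enough. Let $\gamma=1/(R+1)$. For a power of two $s$, the *test sets of scale $s$* are the following subsets of $B(0,3)^2$:

$$\begin{aligned}A(x,\omega,s)&=\{(u,v):|u-v|\ge1,\ \langle\omega,u-v\rangle\ge\gamma,\ \gamma s/2\le f_{uv}(x)\le\gamma s\},\\ A'(t,s)&=\{(u,v):t-s\le|u-v|\le t\}.\end{aligned}$$

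Here $x$ ranges over a $\gamma s/48$-net of $B(0,R)$, $\omega$ over a $\gamma/48$-net of the unit sphere, and $t$ over the multiples of $s$ in $[1/2,5]$. There are $O(s^{-d})$ test sets of scale $s$.

A *$\delta$-pool* consists of $\lceil\log^2(1/\eta)\rceil$ independent blocks of pairs. Each block is a product $U\times V$ of two sets of $\lceil\delta^{-1/2}\rceil$ fresh items.

**Proposition 1.** *In a regular frame, the following hold for some constant $s_0$ and all powers of two $s\le s_0$.*

*(i) Every test set of scale $s$ contains a product of two balls of radius $cs$.*

*(ii) For $\delta\ge\eta$, a $\delta$-pool independent of the frame is* rich *with high probability: every test set of every scale $s\in[\delta,s_0]$ contains at least a fraction $cs$ of its pairs.*

*(iii) For every $x\in B(0,R)$ there are at most $C$ test sets of scale $s$ with this property. If $Q$ meets each of them and its items are calibrated to precision $\delta\le cs$, then $Z(x,Q)\subseteq B(x,s)$.*

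*Proof.* See Appendix. □

### Calibrating the pool in one round

**Proposition 2.** *There is a fixed list of $O(\eta^{-3/2}\log^7(1/\eta))$ HITs whose answers, with high probability, determine a regular frame and calibrate a rich $\eta$-pool to precision $\eta$. The items of the pool are designated in advance.*

*Proof.* See Appendix. □

Since $d\ge2$, we have $n\ge\eta^{-2}$, so calibration costs $o(n)$ HITs.

From now on we condition on a successful calibration. This is harmless. The method never asks more than polynomially many HITs in $1/\varepsilon$, and it returns 0 if a step is undefined. Its loss is always at most $L$, as one sees by letting $\lambda\to0$.

### Locating an item

Give each further item its own sequence of independent, uniformly random pairs from the pool. Let $Z_m(x)$ be the region defined by the first $m$ pairs, and $\Phi_m(x)$ its point of least norm. Put $\rho_m(x)=\max_{y\in Z_m(x)}|y-x|$.

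Localisation by random comparisons was studied by Massimino and Davenport (2018). As in (Jamieson and Nowak 2011), we save work by skipping comparisons whose answers are already implied.

**Proposition 3.** *Let $1\le m\le m'\le1/\eta$, $X\sim p$, and $\rho=\rho_m(X)$.*

*(i) For all $x\in B(0,R)$ and $t\ge0$, $\Pr[\rho_m(x)\ge t/m]\le Ce^{-ct}$.*

*(ii) For every point $y$, every $s\ge1/m$ and $a\in\{0,1,2\}$,*

$$\mathrm E\big[\rho^a\,\mathrm I\{|X-y|\le s+\rho\}\big]\le Cm^{-a}s^d .$$

*(iii) Given $Z_m(X)$, the regions up to $Z_{m'}(X)$ can be found in one round of $W$ HITs, where $\mathrm E[(1+m\rho)^dW]\le Cm'/m$.*

*(iv) For $m\ge2$, the regions up to $Z_m(X)$ can be found in $r$ rounds with at most $C\Lambda_r(m)$ HITs in expectation. The first round can run together with the calibration.*

*Proof.* See Appendix. □

### The estimator

We remove the bias caused by imprecise locations with the telescoping sum of multilevel Monte Carlo (Giles 2008; Giles, Nagapetyan, and Ritter 2015).

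Let $K$ be a Lipschitz kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Write $K_h=h^{-d}K(\cdot/h)$. For $l=0,\dots,\log_2(1/\varepsilon)$, let $m_l=2^l/h$, and let $\mathcal D_l$ contain $n_l=\lceil 2^{-3l/2}n\rceil$ fresh items. Define

$$F(y)=\sum_l\frac1{n_l}\sum_{u\in\mathcal D_l}\Big[K_h\big(y-\Phi_{m_l}(u)\big)-K_h\big(y-\Phi_{m_{l-1}}(u)\big)\Big],$$

where the second kernel term is omitted for $l=0$. Our estimator is

$$\mathsf{TDE3}(x)=F\big(\Phi_{1/\eta}(x)\big).$$

**Proposition 4.** *The error of TDE3 is at most $C\varepsilon$.*

*Proof.* Fix $y$. For $u\sim p$, let $\Delta_l=K_h(y-\Phi_{m_l}(u))-K_h(y-u)$. With $\rho=\rho_{m_l}(u)$,

$$|\Delta_l|\le Ch^{-d-1}\rho\,\mathrm I\{|u-y|\le h+\rho\}.$$

Proposition 3(ii) gives $\mathrm E|\Delta_l|\le C2^{-l}$ and $\mathrm E\Delta_l^2\le C4^{-l}h^{-d}$. Also $\mathrm EK_h(y-u)^2\le Ch^{-d}$. The expectations of the levels telescope, so

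$$\mathrm EF(y)=(K_h*p)(y)+O(\varepsilon)=p(y)+O(\varepsilon),$$

$$\operatorname{Var}F(y)\le C\sum_l\frac{4^{-l}h^{-d}}{n_l}\le C\varepsilon^2\sum_l2^{-l/2}.$$

Thus $\mathrm E|F(y)-p(y)|\le C\varepsilon$ for every $y$. For a new item $X$, the point $Y=\Phi_{1/\eta}(X)$ is independent of $F$, so $\mathrm E|F(Y)-p(Y)|\le C\varepsilon$. Finally, Proposition 3(i) gives $\mathrm E|p(Y)-p(X)|\le C\eta^{\min(\beta,1)}\le C\varepsilon$. □

### Dividing the work between construction and evaluation

**Proposition 5.** *TDE3 can be constructed in $r$ rounds with either of the following budgets.*

*(i) $N\le Cn\Lambda_r(1/h)$ and $q\le C\log(1/\varepsilon)$.*

*(ii) $N\le Cn\Lambda_r(m)$ and $q\le C_2nm^{-d}$, for a constant $C_2$ and any power of two $m\in[2,1/h]$.*

*Proof.* In both cases an evaluation first finds $Y=\Phi_{1/\eta}(X)$. By Proposition 3(iv) with $r=\infty$, this costs $C\log(1/\varepsilon)$ HITs.

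For (i), the construction finds the regions up to $Z_{m_l}(u)$ for every $u\in\mathcal D_l$. This determines $F$. By (1), the cost is at most

$$C\sum_ln_l\Lambda_r(2^l/h)\le Cn\Lambda_r(1/h)\sum_l2^{-l/2}.$$

For (ii), the construction stops at $Z_m(u)$ for each of the $O(n)$ items. For each $u\in\mathcal D_l$, the evaluation doubles the index $j=m,2m,\dots$ until $j=m_l$ or $Z_j(u)$ misses $B(Y,h)$. In the latter case all kernel terms of $u$ with index at least $j$ vanish, because the regions are nested. So $F(Y)$ is determined.

A doubling from $j$ occurs only if $|Y-u|\le h+\rho_j(u)$. Given $u$ and its sequence, this has probability at most $C(h+\rho_j(u))^d$, by Proposition 3(ii) applied to the new item. By Proposition 3(iii), the expected cost of this doubling is at most $C\max(h,1/j)^d$. The total is at most

$$C\sum_ln_l(m^{-d}+lh^d)\le Cnm^{-d}.$$

This also absorbs the cost of finding $Y$, since $nm^{-d}\ge\varepsilon^{-2}$. □

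We can now derive the upper bounds of Theorem 1. For (b), take the least power of two $m\ge2$ with $C_2nm^{-d}\le q$. Use (ii) if $m\le1/h$, and (i) otherwise. Since $\min(m,1/h)\le CM$, inequality (1) gives $N\le Cn\Lambda_r(M)$. For (c), use (ii) with $m=2$ and move its $O(n)$ construction HITs into the evaluation.

## Lower bounds for all estimators

### Basic idea

Fix a smooth density $p_0$, supported in the unit ball, that equals a constant $p_*>0$ on a cube $\mathcal K$. Let $L_0$ be twice its Hölder norm. Divide $\mathcal K$ into cubic *cells* of side $H$.

Imagine an observer who knows the position of every item outside $\mathcal K$, and the cell of every item inside it. The observer may also *open* an item, which reveals its position. Few openings suffice to answer all the HITs of a construction.

**Proposition 6.** *Suppose $p_*/2\le p\le2p_*$ on $\mathcal K$, and $H\le H_0$ for a small constant $H_0$. The observer can simulate any $r$-round construction of expected cost $N$ while opening at most $CN/\Lambda_r(1/H)$ items in expectation. The simulation does not use knowledge of $p$.*

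*Proof.* See Appendix. □

### The resulting bounds

Only opened items carry information about the shape of $p$ inside a cell. This leads to the following inequality.

**Proposition 7.** *For small $\varepsilon$ there is $w\in[ch,Ch]$ such that every method with error at most $\varepsilon$ on $\mathcal P$ satisfies*

$$\frac N{\Lambda_r(1/H)}+\frac q{H^d}\ge c_3n\qquad\text{for all }H\in\{w,2w,4w,\dots\}\text{ with }H\le H_0,$$

*where $c_3>0$ is a constant. It also satisfies $|\mathcal D|\ge cn$ and $q\ge c\log(1/\varepsilon)$.*

*Proof.* See Appendix. □

The last assertion gives Theorem 1(a). For (b), take the least $H\in\{w,2w,\dots\}$ with $qH^{-d}\le c_3n/2$. Then $H\le C/M$, which is at most $H_0$ when $\varepsilon$ and $q/n$ are small. Proposition 7 and (1) give $N\ge cn\Lambda_r(M)$. This completes the proof of Theorem 1.

The bound on $|\mathcal D|$ also justifies our comparison with TDE1 and TDE2, which ask $|\mathcal D|$ HITs per evaluation.

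## Conclusions

We have determined, up to constants, how accuracy, construction cost, evaluation cost and rounds trade against each other in density estimation from relative distances.

The result counts HITs only. We have not optimised computation or run experiments. Like the analysis of TDE2, ours assumes correct answers. Unlike TDE2, our estimator assigns coordinates to items and is tuned using $d$, $\beta$ and $L$. The upper bound also needs $d\ge2$. Noisy workers, unknown parameters and one-dimensional data remain to be treated.

## Appendix

### Proof of Proposition 1

*Proof.* We first prove (i), and show that every test set has probability $\pi\ge cs$ under $p\otimes p$. Both claims are immediate for $A'(t,s)$, so consider $A(x,\omega,s)$.

Since $d\ge2$, some unit vector $o$ has distance at least 1 from the line $x+\mathbb R\omega$. Let $\nu$ be the normalised component of $\omega$ orthogonal to $x-o$. Then $\langle\nu,\omega\rangle\ge1/|x-o|\ge\gamma$. The points $u_0=o+\nu$ and $v_0=o-\nu$ satisfy $|x-u_0|=|x-v_0|\ge1$.

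All pairs in $B(u_0,\gamma/8)\times B(v_0,\gamma/2)$ lie in $B(0,3)^2$ and satisfy the first two conditions defining $A$. For fixed $u\in B(u_0,\gamma/8)$, the third condition confines $v$ to a spherical shell about $x$. The shell has thickness at least $cs$, and its radius is within $\gamma/8+O(s)$ of $|x-v_0|$. It therefore meets $B(v_0,\gamma/2)$ in volume at least $cs$, and so $\pi\ge cs$.

For (i), take $u=u_0$ and move $v_0$ radially until $f_{uv}(x)=3\gamma s/4$. Perturbing both points by $cs$ preserves all the conditions.

For (ii), note that every section of a test set, with $u$ or $v$ fixed, lies in a shell of volume $O(s)$. Let $\zeta$ be the fraction of one block that lies in the set, and $k=\lceil\delta^{-1/2}\rceil$. Then $\mathrm E\zeta=\pi$, and since $k^{-2}\le s\le C\pi$,

$$\mathrm E\zeta^2\le\pi^2+C\pi s/k+\pi/k^2\le C\pi^2 .$$

The mean of $T$ independent copies of a nonnegative variable $\zeta$ is below $\mathrm E\zeta/2$ with probability at most $\exp(-T(\mathrm E\zeta)^2/(8\,\mathrm E\zeta^2))$ (Maurer 2003). Here this is at most $\exp(-c\log^2(1/\eta))$. A union bound over the $O(\eta^{-d})$ test sets proves (ii).

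For (iii), let $x'$ be a net point nearest to $x$, and take the sets $A(x',\omega,s)$ for all $\omega$ in the net. Let $y\in B(0,R)$ with $|y-x|=s$. For one of these $\omega$ we have $|y-x'-s\omega|\le\gamma s/24$.

A pair $(u,v)\in Q\cap A(x',\omega,s)$ is usable. It has $f_{uv}(x')\ge\gamma s/2$ and $f_{uv}(x'+s\omega)\le-\gamma s$. As $f_{uv}$ is 12-Lipschitz, $f_{uv}(x)>0$ and $f_{uv}(y)\le-\gamma s/2$. Hence $y\notin Z(x,Q)$ once $2C_1\delta<\gamma s/2$. The set $Z(x,Q)$ is convex and contains $x$, so it lies in $B(x,s)$. □

### Proof of Proposition 2

We use the following case of Theorem 3 of Arias-Castro (2017). Let a finite set $\Omega$ be $\delta$-dense in an open ball $U\subset\mathbb R^d$ that contains it. Suppose $\phi:\Omega\to\mathbb R^d$ is *isotonic*, meaning that $|x-y|<|x'-y'|$ implies $|\phi(x)-\phi(y)|\le|\phi(x')-\phi(y')|$. Then some similarity $S$ satisfies

$$\max_\Omega|\phi-S|\le C\delta\operatorname{diam}\phi(\Omega)/\operatorname{diam}U .$$

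This supplies a rough start, and we then halve the error repeatedly. Averaging over helper points that form triangles of a special shape, to get below the sample spacing, was used for random geometric graphs by Huang, Jiradilok, and Mossel (2026).

*Proof.* **The seed.** Take a seed of $k=\lceil\eta^{-1/4}\rceil$ items and ask all $O(1/\eta)$ HITs among them. By the Vapnik–Chervonenkis inequality, with high probability the fraction of the seed in every ball is within $k^{-1/3}$ of that ball's probability.

For a small constant $\alpha$, let $U$ be the smallest ball centred at a seed item that contains at least $\alpha k$ seed items. The answers identify its centre and the seed items in it.

By Hölder continuity, $p$ exceeds a constant $c_0$ on some ball of constant radius. Comparing $U$ with a ball centred at a seed item there gives $\operatorname{vol}U\le2\alpha/c_0$. Also $U$ has probability at least $\alpha/2$. So $\operatorname{vol}U\ge\alpha/(2L)$, and the average of $p$ on $U$ is at least $c_0/4$. If $\alpha$ is small enough, then $p\ge c_0/8$ throughout $U$. Consequently the seed is $\eta^c$-dense in $U$.

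Choose an isotonic placement of the seed items in the interior of $U$, with diameter 50 and the centre item at 0. One exists, since the true positions can be rescaled. By the theorem above, it is within $O(\eta^c)$ of a similarity, whose scale factor must lie in $[c,C]$.

Let the *anchors* $a_0,\dots,a_d$ be the items placed nearest to $0,e_1,\dots,e_d$. Define the frame by requiring that $a_0=0$, that $a_1=e_1$, and that $a_j\in\operatorname{span}(e_1,\dots,e_j)$ with positive $j$-th coordinate. On bounded sets it differs from the similarity above by $O(\eta^c)$. So it is regular, and all seed items in $B(0,20)$ are placed with error $O(\eta^c)$. The frame depends only on the seed.

We record two consequences.

First, counting placed items in balls of radius $1/\log(1/\eta)$ gives a known function $\tilde p$ with $\tilde p=p+o(1)$ uniformly on $B(0,19)$.

Second, the position of any $x\in B(0,5)$ is a function of the squared distances among $a_0,\dots,a_d,x$. These distances give the Gram matrix $\Gamma$ of the vectors $a_j-a_0$, and the vector $b$ of inner products $\langle x-a_0,a_j-a_0\rangle$. Divide both by $\Gamma_{11}$ and take the Cholesky factorisation $\Gamma=A^{\mathsf T}A$. Then $x=A^{-\mathsf T}b$. This function is unchanged when all squared distances are scaled by a common factor. It is Lipschitz near the true values, because $\Gamma$ is close to the identity.

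**The stages.** Let $\delta_0$ be a power of two of order $1/\log(1/\eta)$. We start with the list of all seed pairs. Labelling the items placed in $B(0,4)$ calibrates it to precision $\delta_0$. By Proposition 1(i), it meets all test sets of scales in $[\delta_0,s_0]$.

For each $\delta=\delta_0/2,\delta_0/4,\dots,\eta$, take a fresh $\delta$-pool. With high probability all these pools are rich. Suppose the current list $Q$ is calibrated to precision $\delta$. We show how to calibrate the next pool $Q'$ to precision $\delta/2$.

The list $Q$ provides two measuring devices.

- For $x\in B(0,R)$, let $\bar x$ be the point of least norm in $Z(x,Q)$. By Proposition 1(iii), the error $e(x)=\bar x-x$ satisfies $|e(x)|\le C\delta$.
- For $t\in[1,5]$, let $\psi(t)$ be the largest $|\hat u-\hat v|$ among labelled pairs of $Q$ with $|u-v|\le t$. Since $Q$ meets the sets $A'(\cdot,\delta)$, the error $g(t)=\psi(t)-t$ satisfies $|g(t)|\le4\delta$.

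Take $\lceil\log^2(1/\eta)\rceil$ fresh *helpers*. Ask the HITs that give $\bar x$ for all helpers, seed items and items of $Q'$. For every helper $z$, and every $w$ in the seed or in $Q'$, also compare $(z,w)$ with all pairs of $Q$. This gives $\psi(|z-w|)$ whenever $|z-w|\in[1,5]$.

None of these HITs depends on an answer. Each list has $O(\eta^{-1/2}\log^2(1/\eta))$ items and $O(\eta^{-1}\log^2(1/\eta))$ pairs, and there are $O(\log(1/\eta))$ stages. This gives the stated cost.

**Improving one distance.** Fix a large integer $J$ and put $\kappa=J^{-2}$. Constants in $O(\cdot)$ below depend neither on $J$ nor on the stage. We take $\varepsilon$ small in terms of $J$, and use that $\delta\le\delta_0=o(1)$.

Let $x,y\in B(0,5)$ be items of the seed or of $Q'$. Write $\bar y-\bar x=t\omega$ with $t\ge0$ and $|\omega|=1$. Then

$$|y-x|^2=t^2-2t\langle\omega,e(y)-e(x)\rangle+O(\delta^2). \tag{2}$$

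We estimate the inner product in $J$ short steps. Put $\tau=t/J\le1$ and $x_i=\bar x+i\tau\omega$. Let $w_0=x$ and $w_J=y$. For $0<i<J$, let $w_i$ be the seed item for which $\bar w_i$ is nearest to $x_i$. Then $w_i=x_i+o(1)$ for every $i$.

Fix a smooth probability density $\xi$ supported in $[2,3]$. Fix also a smooth radial probability density $\chi$ on the $(d-1)$-dimensional ball of radius $\kappa$. Define a density on a thin tube behind $x_i$ by

$$\varphi_i(x_i-s\omega+\zeta)=\xi(s)\chi(\zeta),\qquad\zeta\perp\omega .$$

Let $z$ be within $o(1)$ of this tube, and let $w\in\{w_i,w_{i+1}\}$. Then $z\in B(0,10)$, $|w-z|\in[1,5]$, and the direction of $w-z$ is $\omega+O(\kappa)$. So the observable quantity $D(z,w)=|\bar w-\bar z|-\psi(|w-z|)$ satisfies

$$D(z,w)=\langle\omega,e(w)-e(z)\rangle-g(|w-z|)+O(\kappa\delta). \tag{3}$$

For $0\le i<J$, let $T_i$ be the average over the helpers $z$ of

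$$\frac{\varphi_i(\bar z)}{\tilde p(\bar z)}\big(D(z,w_{i+1})-D(z,w_i)\big),$$

read as zero when $\varphi_i(\bar z)=0$.

Condition on everything except the helpers of this stage. The terms are then independent and bounded by $C_J\delta$, where $C_J$ may depend on $J$. By Hoeffding's inequality and a union bound, with high probability $T_i$ is within $\kappa\delta$ of its mean for all $x,y,i$. Moreover, $\varphi_i(\bar z)p(z)/\tilde p(\bar z)=\varphi_i(z)+o(1)$ uniformly. So that mean is

$$\int\varphi_i(z)\big(D(z,w_{i+1})-D(z,w_i)\big)\,dz+o(\delta).$$

For fixed $\zeta$, the distance $|w_i-z|$ equals $s+O(\kappa)$ and has derivative $1+O(\kappa)$ in $s$. Its density under $\varphi_i$ is therefore within $O(\kappa)$ of $\xi$ in $L^1$. Likewise, the density of $|w_{i+1}-z|$ is within $O(\kappa)$ of $\xi(\cdot-\tau)$. When we substitute (3), the terms $e(z)$ cancel, leaving

$$T_i=\langle\omega,e(w_{i+1})-e(w_i)\rangle+\int g(s)\big(\xi(s)-\xi(s-\tau)\big)\,ds+O(\kappa\delta).$$

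The integral equals $\tau\mu+O(\tau^2\delta)$, where $\mu=\int g\xi'=O(\delta)$. The number $\mu$ does not depend on $x$, $y$ or $i$. Summing over $i$ and using (2),

$$t^2-2t\sum_iT_i=(1-2\mu)|y-x|^2+O(\delta/J). \tag{4}$$

**Labelling the next pool.** For each item $x$ of $Q'$ with $|\bar x|\le4$, apply (4) to all pairs among $a_0,\dots,a_d,x$. Compute a position from the results by the Cholesky formula. The unknown common factor $1-2\mu$ has no effect, so the error is $O(\delta/J)$. This is at most $\delta/2$ if $J$ is a large enough constant.

All items of $Q'$ in $B(0,3)$ receive labels, and all labelled items lie in $B(0,5)$. This completes the induction. □

### Proof of Proposition 3

*Proof.* For (i), we may assume that $t$ exceeds a large constant and that $t/m\le2R$. Take the largest power of two $s<\min(t/m,s_0)$. Then $s\ge ct/m\ge ct\eta$, so Proposition 1(iii) applies. By richness, the first $m$ pairs miss one of the relevant test sets with probability at most $C(1-cs)^m\le Ce^{-ct}$.

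For integers $k\ge1$, let $E_k$ be the event $k-1\le m\rho<k$. By (i), $\Pr[E_k\mid X]\le Ce^{-ck}$. Since $p$ is bounded, the expectation in (ii) is at most

$$C\sum_ke^{-ck}(k/m)^a(s+k/m)^d\le Cm^{-a}s^d .$$

For (iii), ask about a pair with index in $(m,m']$ only if it is usable and $|f_{\hat u\hat v}|\le C_1\eta$ somewhere on $Z_m(X)$. For any other usable pair, $f_{\hat u\hat v}$ has constant sign on this convex set, and that sign is $\sigma_{uv}(X)$.

On $E_k$, a pair that is asked satisfies $|f_{uv}(X)|\le Ck/m$. For a fixed usable pair, this slab has probability at most $Ck/m$. The pair is independent of $X$ and of the first $m$ pairs. Hence

$$\mathrm E[(1+m\rho)^dW]\le Cm'\sum_k(k+1)^de^{-ck}\,k/m\le Cm'/m .$$

For (iv), use $r'=\min(r,\lceil\log m\rceil)$ rounds, and reach index $\lceil m^{j/r'}\rceil$ in round $j$. The first round asks about all its pairs, and so needs no labels. Later rounds use (iii). The expected cost is at most $Cr'm^{1/r'}$.

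If $r\le\log m$, then $m^{1/r}\ge e$, and this cost is $O(\Lambda_r(m))$. Otherwise it is $O(\log m)$, which is again $O(\Lambda_r(m))$. □

### Proof of Proposition 6

*Proof.* Apart from HITs with trivial answers, a HIT has four distinct items, or three items of which one is shared by the two pairs. If all positions compatible with the observer's knowledge give the same answer, nothing is opened. Otherwise the observer opens the unshared items. If the answer is still undetermined, the shared item is opened too.

**Where an item can be opened.** Consider a HIT involving an item at position $x$, and fix all other items. For each coordinate $j$ we define a set $V_j$ of positions.

If the item is unshared, the HIT compares $|x-u|$ with a number $t$, where $u$ and $t$ do not depend on $x$. Put

$$V_j=\big\{x:\ \big||x-u|-t\big|\le4\sqrt d\,H,\ \ |x_j-u_j|\ge|x-u|/\sqrt d\,\big\}.$$

If the item is shared, the HIT asks on which side of a hyperplane $x$ lies. Let $\nu$ be its unit normal. If $|\nu_j|\ge1/\sqrt d$, let $V_j$ consist of the points within $\sqrt d\,H$ of the hyperplane. Otherwise let $V_j$ be empty.

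Cells have diameter $\sqrt d\,H$. So if this HIT causes the item to be opened, then $x\in V_j$ for some $j$.

On any line parallel to $e_j$, the set $V_j$ is covered by two intervals of length at most $8dH$. Indeed, in the unshared case the second condition describes two half-lines, and on each of them $|x-u|$ is monotone with slope at least $1/\sqrt d$ in absolute value. The shared case is immediate. In both cases the answer to the HIT changes at no more than two points of the line.

**The cost of getting there.** Fix an item and a coordinate $j$. Condition on the random bits, on all other items, on the event $x\in\mathcal K$, and on the other coordinates of $x$. Then $x$ ranges over a segment $I_0$ of constant length. Assume for now that it is uniform there.

We define intervals $I_0\supseteq I_1\supseteq\cdots$ containing $x$, such that all answers of the first $k$ rounds are constant on $I_k$. Endpoints have probability zero and are ignored.

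Given $I_{k-1}$, the HITs of round $k$ are determined. Suppose $b_k$ of them involve our item. For each of these, cut $I_{k-1}$ where the answer changes, and at the endpoints of the two intervals covering $V_j$. This leaves at most $6b_k+1$ pieces. Let $I_k$ be the piece that contains $x$.

The conditional expectation of $|I_{k-1}|/|I_k|$ equals the number of pieces. Therefore

$$\Sigma=\sum_k\left(\frac{|I_{k-1}|}{|I_k|}-1\right)\quad\text{satisfies}\quad\mathrm E\,\Sigma\le6\,\mathrm E\sum_kb_k .$$

Suppose $x\in V_j$ for some HIT that is asked. Then the product of the ratios is at least $|I_0|/(8dH)$. For $H\le H_0$, the inequality of arithmetic and geometric means and (1) give

$$\Sigma\ge\Lambda_r\big(|I_0|/(8dH)\big)\ge c\Lambda_r(1/H).$$

For $r=\infty$, use $t-1\ge\log t$ instead. By Markov's inequality, this event has probability at most $C\,\mathrm E\sum_kb_k/\Lambda_r(1/H)$.

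The true conditional density on $I_0$ is within constant factors of the uniform one, so the same bound holds for it. Now remove the conditioning and sum over coordinates and items. Each HIT involves at most four items, so the expected number of openings is at most $CN/\Lambda_r(1/H)$. □

### Proof of Proposition 7

We combine Assouad's method (see Tsybakov 2009) with the chain rule for adaptively chosen observations, as used in bandit lower bounds (Auer et al. 2002).

*Proof.* **A family of densities.** Halve the sides of $\mathcal K$ repeatedly to obtain *boxes* of side $w$. Every cell is then a union of boxes.

Fix a smooth function $G$, supported inside the unit cube, with $|G|\le1$ and $\int G=0$. Choose it to equal $1$ on a subcube and $-1$ on a translate of that subcube. Let $G_b$ be its copy rescaled to the box $b$. Call the two rescaled subcubes $b^+$ and $b^++v$. For a sign vector $\theta$, put

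$$p_\theta=p_0+aw^\beta\sum_b\theta_bG_b .$$

For a small constant $a$, every $p_\theta$ belongs to $\mathcal P$ and satisfies the hypothesis of Proposition 6.

For $x\in b^+$, guess $\theta_b=1$ if $\hat p(x)>\hat p(x+v)$, and $\theta_b=-1$ otherwise. A wrong guess implies, for every $\lambda>0$,

$$|\lambda\hat p(x)-p_\theta(x)|+|\lambda\hat p(x+v)-p_\theta(x+v)|\ge2aw^\beta .$$

Take $\theta$ uniform, and take $x$ uniform on $\bigcup_bb^+$, a set of constant volume. Integrating the last inequality gives

$$\varepsilon\ge cw^\beta\Pr[\text{the guess is wrong}].$$

We can thus choose $w\in[ch,Ch]$ so that this probability is below $1/4$.

**Information available to the observer.** Given $x\in b^+$, the observer can compute the guess. It simulates the construction by Proposition 6. It then opens every item used in the evaluations at $x$ and $x+v$.

Let $\mathrm{KL}(\theta,x)$ be the Kullback–Leibler divergence between the laws of its observations under $\theta$ and under $\theta$ with the sign $\theta_b$ reversed. By the inequalities of Pinsker and Jensen, the guess is wrong with probability at least $\frac12\big(1-\sqrt{\mathrm E\,\mathrm{KL}/2}\big)$. Hence $\mathrm E\,\mathrm{KL}>1/2$.

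The observer's initial information has the same law for every $\theta$, because each $G_b$ integrates to zero. Given the past observations, a newly opened item is distributed as $p_\theta$ conditioned on its cell. Reversing $\theta_b$ changes this law only for the cell containing $b$. There, bounding the divergence by the $\chi^2$-divergence gives at most $Cw^{2\beta}(w/H)^d$.

Let $O_x$ count the items of that cell opened during the construction, and let $q(x)$ count the HITs of the evaluation at $x$. The chain rule gives

$$\mathrm{KL}(\theta,x)\le Cw^{2\beta+d}H^{-d}\,\mathrm E_\theta\big[O_x+4q(x)+4q(x+v)\big].$$

The cell of $x$ is uniform among at least $cH^{-d}$ cells. By Proposition 6, the average of $\mathrm E_\theta O_x$ is therefore at most $CH^dN/\Lambda_r(1/H)$. Both $x$ and $x+v$ have densities at most $Cp_\theta$, so the other two terms average to at most $Cq$. Thus

$$\frac12<Cw^{2\beta+d}\left(\frac N{\Lambda_r(1/H)}+\frac q{H^d}\right).$$

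Since $w^{2\beta+d}\le C/n$, this is the first assertion.

If the observer instead opens every item, the same calculation gives $1/2<Cw^{2\beta+d}|\mathcal D|$. Hence $|\mathcal D|\ge cn$.

**The evaluation cost.** Take $p=p_0$. Choose a cube $\mathcal V$, of probability $\pi>0$, on which some partial derivative of $p_0$ is bounded away from zero. For every number $y$ and every $t>0$,

$$\Pr[X\in\mathcal V,\ |p_0(X)-y|\le t]\le Ct .$$

Call an evaluation *short* if it asks at most $k=4q/\pi$ HITs. By Markov's inequality, it fails to be short with probability at most $\pi/4$.

Given $\mathcal D$ and the random bits, short evaluations have at most $2^k$ possible outputs. Put $t=c2^{-k}$ with $c$ small. For every $\lambda$, the points of $\mathcal V$ with a short evaluation and $|\lambda\hat p-p_0|\le t$ then have probability at most $\pi/4$. It follows that

$$\varepsilon\ge\operatorname{err}(p_0)\ge t\pi/2\ge c\,2^{-4q/\pi}.$$

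For small $\varepsilon$ this gives $q\ge c\log(1/\varepsilon)$. □
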